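\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Prob}[Thm]{Problem}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\Ml}{\underline{M}}
\newcommand{\Mu}{\overline{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A Fourth-Root Law for Deterministic Communications]{Uncertain Multi-Agent Systems with Constrained Optimization Missions on Bounded-Degree Networks: A Fourth-Root Law for Deterministic Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper asks how many bits $n$ uncertain scalar agents must exchange to minimize a sum of private, smooth, strongly convex costs subject to $Cx=d$. Each constraint involves only mutual neighbors, and only they know its coefficients. The network has bounded degree and a known topology. Schemes are deterministic, and their cost is the worst-case number of bits sent by an agent, averaged over the agents. Let $\kappa$ be the product of the condition numbers of the objective and of $CC^\top$, and let $\nu$ bound the curvature ratio within any single cost. Optimal first-order methods use about $\sqrt\kappa$ broadcasts per agent. It is shown that $\min\{\kappa^{1/4},\sqrt n\}+\sqrt\nu$ bits suffice, up to polylogarithmic factors. On some networks, every scheme, event-triggered or not, needs $\min\{\kappa^{1/4},\sqrt n\}$ bits up to a factor logarithmic in $n$ and in its deadline, even at constant accuracy. For polynomial deadlines the bounds match when $\nu\le\min\{\sqrt\kappa,n\}$, which includes quadratic costs. The main step is an $\Omega(N^2)$ deterministic lower bound for two parties who approximately solve an $N\times N$ linear system of condition number $O(N)$.
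\end{abstract}

\maketitle

\section{Introduction}

Agents that share resources have to reach an operating point that none of them can compute alone. Each one knows its own cost and the few balance equations in which it takes part. Its dynamics are uncertain, and every broadcast consumes energy and bandwidth. Sarafraz and Tavazoei \cite{ST} combined these features in one model and gave an event-triggered algorithm for it. The purpose of event triggering is to communicate little, so the question behind their work is quantitative: how little communication is enough?

The present paper studies this question for deterministic schemes on networks of bounded degree. It draws on three subjects: (i) constrained convex optimization, (ii) domain decomposition for sparse linear systems, and (iii) communication complexity. The answer is governed by the fourth root of the condition number, in place of the square root familiar from accelerated methods.

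\subsection{Literature Review}

Event-triggered optimization algorithms have been developed in \cite{KCM,RC,ST} and recently in \cite{LSQW}, and quantized algorithms for coupled constraints in \cite{DHNJR,DP}. These works analyze particular algorithms. The survey \cite{NGC} points out the lack of guarantees that compare event-triggered schemes with time-triggered ones.

The best general guarantee known to us comes from first-order methods. Salim et al.\ \cite{SCKR} solve an affinely constrained, strongly convex problem with $O(\sqrt\kappa\log(1/\varepsilon))$ multiplications by $C$ and $C^\top$, and show that this is optimal for first-order methods. Decentralized versions are given in \cite{Y1,Y2}. In the model of \cite{ST}, each multiplication costs every agent a bounded number of broadcasts. The matching lower bounds count oracle calls or rounds for restricted classes of algorithms, as do those of \cite{AS,BHSW}. They do not limit the number of bits that a general scheme must send. Specialized distributed solvers are known for Laplacian matrices \cite{FGL}.

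Bit complexity was introduced into convex optimization by Tsitsiklis and Luo \cite{TL}. For two parties and $N$ variables, they proved a lower bound of order $N\log(1/\varepsilon)$, and left a gap to an upper bound that is quadratic in $N$. Quadratic lower bounds are known for solving linear systems exactly \cite{VWW}, and for approximate problems in a single pass \cite{DKS}; see \cite{GLP} for further results. We know of no earlier quadratic bound for approximately solving polynomially conditioned systems with unrestricted interaction. A difficulty is that an approximate solution has a certificate of nearly linear length.

\subsection{Statement of Contributions}

All results concern deterministic schemes. The topology is known at design time, while the coefficients of the constraints are known only locally. The cost of a scheme is the average over the agents of their worst-case numbers of transmitted bits. The contributions are the following.

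\begin{itemize}
\item \textbf{A scheme below the first-order bound.} On every network of bounded degree, $\tO(\min\{\kappa^{1/4},\sqrt n\}+\sqrt\nu)$ bits per agent steer the uncertain agents to within $\varepsilon$ of the optimum (Theorem~\ref{thm.upper}). The schedule is fixed in advance.

\item \textbf{A quadratic lower bound for two parties.} Approximately solving $(\delta I+G+H)x=e$, where one party holds a bounded skew-symmetric $N\times N$ matrix $G$ and the other such a matrix $H$, takes $\Omega(N\min\{N,1/\delta\})$ bits (Theorem~\ref{thm.two}). Neither the contents of the messages nor the number of rounds is restricted.

\item \textbf{A matching lower bound for networks.} On some networks of degree at most $14$, every scheme with deadline $T$ needs $\Omega(\min\{\kappa^{1/4},\sqrt n\}/\log(nT))$ bits per agent, even with quadratic costs (Theorem~\ref{thm.lower}). This determines the worst-case cost up to polylogarithmic factors for polynomial deadlines and $\nu\le\min\{\sqrt\kappa,n\}$ (Corollary~\ref{cor.law}).
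\end{itemize}

The upper bound combines classical tools: ball growing \cite{AP,LS}, nested elimination \cite{George}, additive Schwarz preconditioning \cite{TW}, and Nesterov's method. The two-party proof borrows the idea of restoring density from lifting theorems \cite{RM,GPW}. Its new ingredient is a way for the adversary to repair the loss that each restoration causes over the real numbers. Summing two-party bounds over disjoint cuts goes back to \cite{Tiwari}.

\subsection{Notations and Definitions}

The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm. For a subspace $K$, $P_K$ is the orthogonal projector onto $K$. For $K\subseteq K'$, we write $K'\ominus K=K'\cap K^\perp$. The degree bound $\Delta$ is a fixed constant. The notation $\tO$ hides factors that depend on $\Delta$ and powers of $\log(2n\kappa/\varepsilon)$. The symbols $c,c_1,c_2,\dots$ denote positive absolute constants.

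\subsection{Organization}

Section~\ref{sec.problem} formulates the problem. Section~\ref{sec.main} gives the scheme and the lower bounds. Section~\ref{sec.app} applies the scheme to resource allocation, and Section~\ref{sec.conclusion} concludes. The two-party bound is proved in the Appendix.

\section{Problem Statement}\label{sec.problem}

Let $\mathcal G$ be a connected undirected graph on $n\ge2$ agents, with maximum degree at most $\Delta$. As in \cite{ST}, agent $i$ has the scalar dynamics
\begin{equation}\label{dynamic}
\dot x_i=p_i(x_i)+\Delta p_i(x_i)+(b_i+\Delta b_i)u_i,
\end{equation}
where $\Delta p_i$ and $\Delta b_i$ are unknown. The mission of the agents is to reach the solution $x^\star$ of
\begin{equation}\label{optimization}
\min_{x\in\R^n}\ f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad Cx=d,
\end{equation}
where $C=[c_{li}]\in\R^{m\times n}$.

\begin{As}[Assumptions on the agents]\label{as.dyn}
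Agent $i$ measures $x_i$. It knows $b_i$, a bound $\rho_b<|b_i|$ on $|\Delta b_i|$, and a global Lipschitz constant $L_i$ of $p_i+\Delta p_i$.
\end{As}

\begin{As}[Assumptions on the optimization problem]\label{as.opt}\
\begin{enumerate}
\item (Costs) The function $f_i$ is twice differentiable and is known only to agent $i$. This agent also knows numbers $\Ml_i,\Mu_i$ such that
\[
0<\Ml\le \Ml_i\le f_i''\le \Mu_i\le\Mu,\qquad \Mu_i\le\nu\Ml_i,
\]
where $1\le\nu\le\Mu/\Ml$.
\item (Compatibility) Constraint $l$ has a set $I_l$ of mutually adjacent agents, and $c_{li}=0$ for $i\notin I_l$. Row $l$ of $C$ and the number $d_l$ are known only to the agents of $I_l$.
\item (Normalization) $\kappa_C^{-1}I\preceq CC^\top\preceq I$, $\|d\|\le1$, and $\|\nabla f(0)\|\le\Mu$.
\item (Public data) The graph, the sets $I_l$, the numbers $\Ml,\Mu,\nu,\kappa_C$, and the accuracy $\varepsilon\in(0,1)$ are known to all agents.
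\end{enumerate}
\end{As}

Put $\kappa_f=\Mu/\Ml$ and $\kappa=\kappa_f\kappa_C$. Quadratic costs allow $\nu=1$, however much their curvatures differ from one agent to another.

Communication takes place in time slots $1,\dots,T$, where $T$ is the \emph{deadline}. In each slot an agent either stays silent or broadcasts a nonempty binary string to its neighbors. A \emph{scheme} specifies this decision, and the control $u_i$, as deterministic functions of the public data, the agent's own data and measurements, and what it received in earlier slots. Local computation is exact and free. Event-triggered rules are therefore allowed, and so is signaling by the choice of the slot.

The \emph{budget} $B_i$ of agent $i$ is the largest number of bits that it sends on an instance consistent with the public data and the assumptions. The \emph{cost} of the scheme is $\bar B=\frac1n\sum_iB_i$.

\begin{Prob}\label{problem}
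Under Assumptions~\ref{as.dyn} and~\ref{as.opt}, find a scheme of least cost such that $\limsup_{t\to\infty}\|x(t)-x^\star\|\le\varepsilon$ on every instance.
\end{Prob}

\section{Main Results}\label{sec.main}

We first construct a scheme for Problem~\ref{problem}. We then show that its cost cannot be improved in the worst case, apart from polylogarithmic factors and the term $\sqrt\nu$.

\subsection{Distributed optimization with a fourth-root budget}

The scheme pays once to collect coefficients over a distance of about $s$. This saves a factor of about $s$ in the number of iterations, and each iteration still costs only $\tO(1)$ bits per agent.

In the next two lemmas, $C$ is any matrix that satisfies the compatibility assumption and $\chi^{-1}I\preceq A\preceq I$, where $A=CC^\top$ and $\chi\le\kappa$. The rows $l$ with $i\in I_l$ are independent and are supported on $i$ and its neighbors. Hence there are at most $\Delta+1$ of them.

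Let $\mathcal H$ be the graph on the constraints in which $l$ and $l'$ are adjacent when $I_l\cap I_{l'}\ne\emptyset$. It has bounded degree and at most $n$ vertices. Constraint $l$ is managed by the first agent of $I_l$, its \emph{owner}. A \emph{word} is a rounded real number, and we count it once for each broadcast that carries it. Crossing an edge of $\mathcal H$ takes at most two broadcasts. With $O(1)$ words per agent, the owners learn their rows of $A$, and the network can multiply by $C$ or by $C^\top$.

\begin{Lem}[Direct solver]\label{lem.direct}
Let $W$ be a set of constraints contained in a ball of radius $r\le n$ of $\mathcal H$, with $r\ge1$. Let $A_W$ be the corresponding principal submatrix of $A$. After a preparation that uses $\tO(|W|\min\{r,\sqrt{|W|}\})$ words, the owners can compute $A_W^{-1}g$, for any vector $g$ that they hold, with $\tO(|W|)$ words.

For $\|g\|\le1$ and an error at most $\xi<1$, words of $O(\log(2n)\log(2n\chi)+\log(1/\xi))$ bits suffice. The schedule depends only on the public data.
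\end{Lem}

\begin{proof}
Let $2^{j_0}$ be the least power of two exceeding $r$. The set $W$ is the only cluster of level $j_0$, and its \emph{hub} is the center of the ball. A cluster of level $j+1$ is split into clusters of level $j$ as follows. Choose a remaining vertex as a hub. Choose a radius $\rho\in\{0,\dots,2^j-1\}$ such that the number of remaining vertices in the ball around the hub grows by a factor at most $n^{2^{-j}}$ when $\rho$ increases by one. Remove the remaining vertices within distance $\rho$ as a new cluster, and repeat.

Clusters of level $0$ are singletons. The splitting at level $j$ separates $O(|W|2^{-j}\log n)$ edges. This follows from the choice of $\rho$ when $2^j\ge\log n$, and is trivial otherwise. For a cluster $X$, let $\partial X$ be the set of its vertices that have a neighbor in $W\setminus X$. Summing over the levels at least $j$ gives
\begin{equation}\label{boundary}
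\sum_{X\text{ of level }j}|\partial X|=O(|W|2^{-j}\log n).
\end{equation}
A hub of level $j$ is within distance $2^{j+1}$ of its parent's hub.

Let $\Sigma_X$ be the Schur complement of $A_X$ onto $\partial X$. Let $F_X$ be the union of the boundaries of the children of $X$; it contains $\partial X$. The Schur complement of $A_X$ onto $F_X$ consists of the children's matrices $\Sigma$ as diagonal blocks, together with the entries of $A$ between different children. From this matrix the hub of $X$ can compute $\Sigma_X$.

The preparation proceeds upward. If $2^j\le\sqrt{|W|}$, the hub of a level-$j$ cluster $X$ forwards all the rows of $A$ indexed by $X$, which are $O(|X|)$ words. Otherwise it forwards $\Sigma_X$ and the rows indexed by $\partial X$, which are $O(|\partial X|^2)$ words. By \eqref{boundary}, level $j$ costs $O(|W|2^j)$ in the first case and $O(|W|^22^{-j}\log^2n)$ in the second. Summing over $j<j_0$ gives the stated bound.

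To solve $A_W\mu=g$, perform block Gaussian elimination along the hierarchy. Each hub sends upward the right-hand side on $\partial X$ that remains after eliminating $X\setminus\partial X$. It later receives $\mu$ on $\partial X$, recovers $\mu$ on $F_X$ by back substitution, and passes the relevant parts to its children. By \eqref{boundary}, each level costs $O(|W|\log n)$ words.

Every matrix that is inverted is a Schur complement of a principal submatrix of $A$, so its spectrum lies in $[\chi^{-1},1]$. Each level therefore multiplies magnitudes and sufficiently small errors by at most $(2n\chi)^{O(1)}$. There are $O(\log n)$ levels, which gives the word length.
\end{proof}

\begin{Lem}[Overlapping preconditioner]\label{lem.schwarz}
Let $s\ge1$ be an integer and $J=\lfloor\log_2n\rfloor+1$. There are sets $W_a$ of constraints, depending only on $\mathcal H$ and $s$, with the following properties. Each lies in a ball of radius $O(s\log n)$, and $\sum_a|W_a|\le Jn$. If $R_a$ denotes restriction to $W_a$, then
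\[
P=\sum_aR_a^\top A_{W_a}^{-1}R_a
\]
satisfies $I\preceq P\preceq J\chi I$, and the eigenvalues of $PA$ lie in $[1/\gamma,J]$, where $\gamma=2+8(\Delta+1)J^2\chi/s^2$.
\end{Lem}

\begin{proof}
We partition the vertices into colored cores $V_a$. At the start of a color, all uncolored vertices are available. Choose an available vertex and grow a ball around it in steps of $3s$, until the next step would at most double the number of available vertices in it. The available vertices of this ball form a core. Those of the next larger ball become unavailable for the present color. Repeat until no vertex is available.

Each color covers at least half of the uncolored vertices, so $J$ colors suffice. The radii are at most $3s\log_2n$, and two cores of one color are at distance more than $3s$. Let $W_a$ be the $s$-neighborhood of $V_a$. Sets of one color are disjoint and nonadjacent. This gives the bounds on $P$. It also shows that $PA$ is a sum of at most $J$ projectors that are orthogonal in the inner product of $A$, so its eigenvalues are at most $J$.

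For the lower bound, put $\psi_a(l)=\max\{0,1-\operatorname{dist}(l,V_a)/s\}$ and $\phi_a=\psi_a/\sum_{a'}\psi_{a'}$. The denominator is at least $1$. Hence $\sum_a|\phi_a(l)-\phi_a(l')|\le2J/s$ for adjacent $l,l'$.

Write $\mu=\sum_a\mu_a$, where $\mu_a(l)=\phi_a(l)\mu(l)$. For each agent $i$ that occurs in a constraint, fix one such constraint $l_i$. Then
\[
(C^\top\mu_a)_i=\phi_a(l_i)(C^\top\mu)_i+\sum_lc_{li}\bigl(\phi_a(l)-\phi_a(l_i)\bigr)\mu(l).
\]
The rows of $C$ have norm at most $1$, and its columns have at most $\Delta+1$ nonzero entries. Therefore
\[
\sum_a\mu_a^\top A\mu_a\le2\|C^\top\mu\|^2+8(\Delta+1)J^2s^{-2}\|\mu\|^2\le\gamma\,\mu^\top A\mu.
\]
Since $\mu_a$ is supported in $W_a$, the Cauchy--Schwarz inequality gives
\[
\mu^\top A\mu=\sum_a\mu_a^\top A\mu\le\Bigl(\sum_a\mu_a^\top A\mu_a\Bigr)^{1/2}(\mu^\top APA\mu)^{1/2}.
\]
Thus $APA\succeq A/\gamma$.
\end{proof}

We also need the stability of Nesterov's method under errors.

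\begin{Lem}[Perturbed acceleration]\label{lem.nesterov}
Let $F$ be $\alpha$-strongly convex and $L$-smooth on a Euclidean space, with minimizer $y^\star$. Put $Q=L/\alpha$ and $\Gamma(z)=z-\nabla F(z)/L$. Suppose that $y_{-1}=y_0=0$ and
\[
y_{k+1}=\Gamma\Bigl(y_k+\tfrac{\sqrt Q-1}{\sqrt Q+1}(y_k-y_{k-1})\Bigr)+\xi_k,\qquad\|\xi_k\|\le\xi.
\]
Then $\|y_k-y^\star\|\le\sqrt{2Q}\,\exp(-k/(2\sqrt Q))\|y^\star\|+3Q\xi$.
\end{Lem}

\begin{proof}
Let
\[
\Phi_k=F(y_k)-F(y^\star)+\tfrac\alpha2\|y_{k-1}+\sqrt Q(y_k-y_{k-1})-y^\star\|^2.
\]
From any pair $(y_k,y_{k-1})$, an exact step gives $\Phi_{k+1}\le(1-Q^{-1/2})\Phi_k$; see \cite[Sec.~4.5]{DST}. Since $\|\nabla F\|^2\le2L(F-F(y^\star))$, the function $\sqrt{\Phi_k}$ is $\sqrt L$-Lipschitz in $y_k$. Hence
\[
\sqrt{\Phi_{k+1}}\le\bigl(1-\tfrac1{2\sqrt Q}\bigr)\sqrt{\Phi_k}+\sqrt L\,\xi.
\]
The claim follows from $\Phi_0\le L\|y^\star\|^2$ and $\Phi_k\ge\frac\alpha2\|y_k-y^\star\|^2$.
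\end{proof}

\begin{Thm}[Optimization by uncertain agents with a fourth-root budget]\label{thm.upper}
Under Assumptions~\ref{as.dyn} and~\ref{as.opt}, on every connected graph of degree at most $\Delta$, there is a scheme that attains the accuracy required in Problem~\ref{problem} with
\[
\bar B=\tO\bigl(\min\{\kappa^{1/4},\sqrt n\}+\sqrt\nu\bigr).
\]
Its schedule depends only on the public data, one broadcast occurs per slot, and $T\le n\bar B$.
\end{Thm}

\begin{proof}
\emph{Scaling.} Let $t_i\le1$ be the largest power of two with $t_i^2\Mu_i\le4\nu\Ml$. Agent $i$ broadcasts its exponent. If $t_i<1$, then $t_i^2\Mu_i>\nu\Ml$. Hence, for every $i$,
\[
t_i^2f_i''\in[\Ml,4\nu\Ml],\qquad t_i^2\ge\nu/\kappa_f.
\]
Substitute $x_i=t_iy_i$, and keep the names $f$ and $C$ for the scaled data. The objective now has curvature in $[\Ml,L]$ with $L=4\nu\Ml$. Lemmas~\ref{lem.direct} and~\ref{lem.schwarz} apply with $\chi=\kappa/\nu$. The scaled optimum $y^\star$ has norm at most $(2\kappa)^{O(1)}$.

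\emph{Projection.} The projection onto the feasible set is
\[
\Pi(y)=y-C^\top A^{-1}(Cy-d).
\]
Put $s=\lceil\kappa^{1/4}\rceil$. If $s>\sqrt n$, apply Lemma~\ref{lem.direct} to each connected component of $\mathcal H$. The preparation costs $\tO(n^{3/2})$ words, and each projection costs $\tO(n)$ words.

If $s\le\sqrt n$, apply Lemma~\ref{lem.direct} to the sets of Lemma~\ref{lem.schwarz}. The preparation costs $\tO(ns)$ words, and each multiplication by $P$ costs $\tO(n)$ words. To compute $A^{-1}g$, apply Lemma~\ref{lem.nesterov} to $\frac12\mu^\top A\mu-g^\top\mu$ in the inner product defined by $P^{-1}$. The gradient in this inner product is $P(A\mu-g)$, and one can take $Q=J\gamma$. A projection therefore costs $\tO(n(1+\sqrt\chi/s))$ words.

\emph{Outer iteration.} Apply Lemma~\ref{lem.nesterov} to
\[
F(y)=f(\Pi(y))+\tfrac L2\|y-\Pi(y)\|^2.
\]
This function splits along $\ker C$ and its orthogonal complement. It is thus $\Ml$-strongly convex and $L$-smooth, and its minimizer is $y^\star$. Its gradient step is
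\[
\Gamma(z)=\Pi\bigl(\Pi(z)-\nabla f(\Pi(z))/L\bigr),
\]
which requires two projections and local derivatives. After $\tO(\sqrt\nu)$ steps the agents hold $y$ with $\|y-y^\star\|\le\varepsilon$.

By Lemma~\ref{lem.nesterov}, all iterates are polynomially bounded in $n\kappa$, and errors that are polynomially small in $n\kappa/\varepsilon$ are harmless. Words of $\tO(1)$ bits therefore suffice. The cost is $\tO(\sqrt n+\sqrt\nu)$ in the first case. In the second case it is
\[
\tO\bigl(s+\sqrt\nu\,(1+\sqrt\chi/s)\bigr)=\tO(\kappa^{1/4}+\sqrt\nu).
\]

\emph{Control.} Put $\tilde x_i=x_i-t_iy_i$, where $y_i$ is held at zero until the computation ends and at its final value afterwards. Apply
\begin{equation}\label{controller}
u_i=-\operatorname{sgn}(b_i)\,k_i(\tilde x_i+\zeta_i),\qquad\dot\zeta_i=\tilde x_i,\qquad k_i>\frac{L_i}{|b_i|-\rho_b}.
\end{equation}
Let $g_i=k_i|b_i+\Delta b_i|>L_i$ and $\zeta_i^\circ=(p_i+\Delta p_i)(t_iy_i)/g_i$. Once $y_i$ is fixed,
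\[
\frac{d}{dt}\bigl(\tilde x_i^2+g_i(\zeta_i-\zeta_i^\circ)^2\bigr)\le-2(g_i-L_i)\tilde x_i^2.
\]
So $\tilde x_i$ is square integrable and has a bounded derivative, and hence tends to zero. Since $t_i\le1$, the limit of $x(t)$ is within $\varepsilon$ of $x^\star$.
\end{proof}

The scheme is summarized in Algorithm~\ref{alg.main}.

\begin{algorithm}
\caption{Solving \eqref{optimization} with the uncertain agents \eqref{dynamic}}\label{alg.main}
\begin{itemize}
\item \textbf{Design.} Set $s=\lceil\kappa^{1/4}\rceil$. Take the sets of Lemma~\ref{lem.schwarz} if $s\le\sqrt n$, and the components of $\mathcal H$ otherwise.
\item \textbf{Preparation.} Exchange the scale factors $t_i$. Prepare the solver of Lemma~\ref{lem.direct} on each set.
\item \textbf{Iteration.} Perform $\tO(\sqrt\nu)$ accelerated steps on $F$, using the prepared solvers for the projections.
\item \textbf{Control.} Apply \eqref{controller} with the resulting set point. No further broadcast is needed.
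\end{itemize}
\end{algorithm}

\subsection{Limits of event-triggered communications}

We first consider two parties, Alice and Bob. They use a deterministic protocol in which the bits sent so far determine who speaks next.

\begin{Thm}[Two-party lower bound]\label{thm.two}
There are absolute constants $N_0,c_1,c_2,\varepsilon_0>0$ with the following property. Let $N\ge N_0$, let $\delta\in(0,1]$, and let $e\in\R^N$ be a unit vector. Alice holds $G$ and Bob holds $H$, both real skew-symmetric $N\times N$ matrices of norm at most $4$. Suppose that a deterministic protocol always exchanges at most $B\le c_1N^2$ bits, after which Alice outputs a vector $x$. Then, for some input,
\[
\|(\delta I+G+H)x-e\|\ge\varepsilon_0\exp(-c_2\delta B/N).
\]
\end{Thm}

The proof is in the Appendix. An adversary fixes $G$ and $H$ on growing subspaces. It also keeps a vector, the \emph{witness}, which certifies that no accurate solution lies in a subspace on which both matrices are fixed. The proof rests on three claims.

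\emph{Claim 1.} If a party has revealed little about any single further direction, its matrix can be fixed on a new subspace so that the images stay away from everything already known.

\emph{Claim 2.} If this holds for both parties, their images of one new vector can be made to nearly cancel.

\emph{Claim 3.} The witness survives both operations.

The first operation may amplify the unfixed part of the witness by a constant factor. Used alone, it would give a bound only of order $N\log(1/\varepsilon)$ for residual $\varepsilon$. The second operation undoes this amplification, so that the witness grows only by a factor $1+O(\delta)$ for every $\Theta(N)$ bits.

\begin{Rem}[Two-party convex optimization]
Give Alice $\|(\delta I+G)x-z-e\|^2$ and Bob $\|Hx+z\|^2$. The sum is a convex quadratic in $2N$ variables, with minimum zero and condition number $O(\delta^{-2})$. A point of value at most $\varepsilon^2/2$ gives residual at most $\varepsilon$. For $\varepsilon<\varepsilon_0$, finding one deterministically therefore takes
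\[
\Omega\bigl(N\min\{N,\ \delta^{-1}\log(\varepsilon_0/\varepsilon)\}\bigr)
\]
bits. For $\delta=1/N$, this is quadratic in the dimension, whereas the bound of \cite{TL} is linear.
\end{Rem}

We now place the two parties at opposite ends of a long network.

\begin{Thm}[Lower bound for all deterministic schemes]\label{thm.lower}
There are absolute constants $N_1,c,\varepsilon_\ast>0$ with the following property. Let $\Delta\ge14$, $\kappa_C\ge9$, $\varepsilon\le\varepsilon_\ast$, and $\min\{\kappa^{1/4},\sqrt n\}\ge N_1$. Then there are a connected graph on $n$ agents, of degree at most $14$, and sets $I_l$, for which every scheme that attains the accuracy required in Problem~\ref{problem} with deadline $T$ has
\[
\bar B\ge\frac{c\,\min\{\kappa^{1/4},\sqrt n\}}{\log(nT)}.
\]
This holds even if the agents are known integrators and the costs are publicly known quadratics.
\end{Thm}

\begin{proof}
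Let $N=\lfloor c_3\min\{\kappa^{1/4},\sqrt n\}\rfloor$, where $c_3$ is small and $N_1$ is then chosen so that $N\ge N_0$. Put $\delta=1/N$ and $\varepsilon_1=\varepsilon_0\exp(-c_1c_2)$. By Theorem~\ref{thm.two}, guaranteeing a residual below $\varepsilon_1$ takes more than $c_1N^2$ bits.

\emph{Step 1: a sparse form of the two-party system.} Let $G_\delta=\delta I+G$, and define
\[
U=(I+G_\delta)^{-1}(I-G_\delta),\qquad V=(I-H)(I+H)^{-1},\qquad e'=2(I+G_\delta)^{-1}e.
\]
The matrix $V$ is orthogonal, and $\|e'\|\le2$. We have $\|I+G_\delta\|\le6$ and
\[
\|(I+G_\delta)x\|^2-\|(I-G_\delta)x\|^2=4\delta\|x\|^2,
\]
so $\|U\|\le1-\delta/18$. For any $y$, the vector $x=(I+H)^{-1}y=(y+Vy)/2$ satisfies
\begin{equation}\label{cayley}
(G_\delta+H)x-e=\tfrac12(I+G_\delta)(y-UVy-e').
\end{equation}

Every orthogonal $N\times N$ matrix is a product of $2N$ tridiagonal orthogonal matrices. Indeed, eliminate entry $(i,j)$, $i>j$, at time $N-i+2j-1$ by rotating rows $i-1$ and $i$. Simultaneous rotations act on disjoint rows, and a diagonal matrix remains \cite{SK}. By the singular value decomposition, $U$ is thus a product of $a=4N+1$ tridiagonal factors. One factor has norm $\|U\|$, and the others are orthogonal.

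Form a cyclic sequence $Q_0,\dots,Q_{L-1}$ of length $L=10N+5$. In order of application, it consists of the factors of $U$, then $2N+2$ identities, then the factors of $V$, and then $2N+2$ identities. For $z=(z_0,\dots,z_{L-1})$ with $z_\ell\in\R^N$, put
\[
(Dz)_{\ell+1}=z_{\ell+1}-Q_\ell z_\ell,
\]
with indices modulo $L$. Let $d'$ equal $e'$ in position $a$ and zero elsewhere. Since $\|I-D\|\le1$ and $\|(I-D)^L\|\le\|U\|$, the Neumann series gives $\|D^{-1}\|\le18NL$. Position $a$ of $D^{-1}d'$ is $(I-UV)^{-1}e'$, and the other positions are its images under contractions. Hence $\|D^{-1}d'\|\le36N\sqrt L$.

\emph{Step 2: the mission.} Let $\sigma=3\kappa_C^{-1/2}\le1$, and consider the following problem in $2NL$ scalar variables:
\begin{equation}\label{block}
\min_{z,s}\ \tfrac12\Ml\|z\|^2+\tfrac12\Mu\|s\|^2\qquad\text{s.t.}\quad\tfrac13(Dz+\sigma s)=\tfrac13d'.
\end{equation}
Assign one agent to each variable, and call the agents of $(z_\ell,s_\ell)$ column $\ell$. Each set $I_l$ consists of $z_{\ell+1,j}$, $s_{\ell+1,j}$, and the variables $z_{\ell,j'}$ with $|j'-j|\le1$. Join all agents that share such a set. The graph is connected, has degree at most $14$, and does not depend on $G$ or $H$. Assumption~\ref{as.opt} holds.

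Let $z^\star$ be optimal and put $\tau^2=\sigma^2/\kappa_f=9/\kappa$. The residual of $z^\star$ is
\[
r=d'-Dz^\star=\tau^2(DD^\top+\tau^2I)^{-1}D\,(D^{-1}d').
\]
Therefore
\[
\rho:=\sum_\ell\|r_\ell\|\le\sqrt L\,\tau^2\|D^{-1}\|\,\|D^{-1}d'\|=O(N^4/\kappa).
\]
Choose $c_3$ so that $8\rho\le\varepsilon_1/4$ and $2NL\le n$.

Put $y=z_a^\star$. Going around the cycle gives $\|z_0^\star-Vy\|\le\rho$ and $\|y-UVy-e'\|\le\rho$. Suppose that $\hat z_0$ and $\hat z_a$ are within $\varepsilon$ of $z_0^\star$ and $z_a^\star$. By \eqref{cayley}, $\hat x=(\hat z_0+\hat z_a)/2$ then satisfies
\begin{equation}\label{decode}
\|(G_\delta+H)\hat x-e\|\le3\rho+9(\varepsilon+\rho/2)<\varepsilon_1,
\end{equation}
provided that $\varepsilon\le\varepsilon_\ast:=\varepsilon_1/20$.

The whole network consists of $\lfloor n/(2NL)\rfloor$ copies of this block. Link the copies in a path through one $s$-agent in column $1$ of each. Append the remaining agents to this path, with quadratic costs centered at zero and no constraints.

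\emph{Step 3: disjoint cuts.} Fix one block. In every other block, set $G=H=0$ and $d'=0$. Let all agents be integrators that start at zero. For $j=1,\dots,N$, give Bob the columns $a+2j,\dots,L-2j$ of the fixed block, and give Alice all the other agents. The data on Alice's side depend only on $G$, and those on Bob's side only on $H$. Only broadcasts from the four columns
\[
a+2j-1,\qquad a+2j,\qquad L-2j,\qquad L-2j+1
\]
cross the cut. Let $\beta_j$ be the sum of the budgets in these columns.

The parties can simulate the scheme with $O(\beta_j\log(nT))$ bits. If $\beta_j=0$, they send nothing. Otherwise, each announces the next slot in which one of its border agents would broadcast if nothing arrived from the other side. They advance to the earlier of the two slots, exchange the border broadcasts of that slot with the senders' names, and repeat. Every repetition except the last accounts for at least one broadcast bit.

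Afterwards Alice knows the whole trajectory of her agents, and she takes $\hat z_0,\hat z_a$ from a limit point of it. By \eqref{decode} and Theorem~\ref{thm.two}, $\beta_j=\Omega(N^2/\log(nT))$. The border columns are disjoint for different $j$, and there are $\Omega(n/N^2)$ blocks. Hence $\sum_iB_i=\Omega(nN/\log(nT))$.
\end{proof}

Combining Theorems~\ref{thm.upper} and~\ref{thm.lower} gives the law in the title.

\begin{Cor}[Fourth-root law]\label{cor.law}
Let the parameters be as in Theorem~\ref{thm.lower}, and suppose that $\nu\le\min\{\sqrt\kappa,n\}$. Let the deadline be polynomial in $n\kappa/\varepsilon$ and long enough for Algorithm~\ref{alg.main}. In the worst case over graphs of degree at most $\Delta$ and sets $I_l$, the least cost in Problem~\ref{problem} is $\min\{\kappa^{1/4},\sqrt n\}$, up to polylogarithmic factors. This cost is attained by a time-triggered scheme.
\end{Cor}

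\begin{Rem}[Scope of the law]
The corollary shows that event triggering improves the worst-case budget by at most a polylogarithmic factor. It may still help on particular networks or instances. The worst case in $\bar B$ is taken separately for each agent, so Theorem~\ref{thm.lower} does not assert that a single instance exhausts all the budgets.

Algorithm~\ref{alg.main} lowers the average budget, but hubs and relays send more than the average. No reduction in the number of rounds is claimed. There is thus no conflict with the first-order lower bounds in \cite{SCKR,Y1}.
\end{Rem}

\section{Application in Resource Allocation}\label{sec.app}

Two sparse versions of the allocation problems in \cite{ST} illustrate Theorem~\ref{thm.upper}. The lower bound is not claimed for these special constraint matrices.

\subsection{Case I}

Suppose that suppliers and tasks form a connected bipartite graph of bounded degree. One agent controls the amount $x_{ij}$ on each edge, at a private, strictly convex quadratic cost. The constraints are
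\[
\sum_jx_{ij}=P_i,\qquad\sum_i\omega_{ij}x_{ij}=T_j,
\]
where the efficiencies $\omega_{ij}$ are known only to the agents serving task $j$. Agents communicate when they share a supplier or a task. Assume that redundant rows have been removed, that the data are normalized, and that a bound $\kappa_C$ is available.

Assumption~\ref{as.opt} then holds with $\nu=1$. If $\kappa$ is of order $n$, the cost is $\tO(n^{1/4})$, against the first-order guarantee $\tO(n^{1/2})$. For every polynomially bounded $\kappa$, the cost is $\tO(\sqrt n)$.

\subsection{Case II}

Consider economic dispatch on a connected grid with at most $D$ lines at each bus, where $D$ is a constant. There is one agent for each generator and one for each line. The balance equations are
\[
P_{G_i}+\sum_ha_{ih}F_h=P_{d_i},
\]
where $F_h$ is the flow on line $h$. The coefficients $a_{ih}\in[-1,1]$ of the lines at bus $i$ describe orientation and losses.

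Before normalization, $I\preceq CC^\top\preceq(1+2D)I$. Hence $\kappa$ is of the order of $\kappa_f$, the spread of the curvatures of the generation and transfer costs. For strictly convex quadratic costs, the dispatch takes $\tO(\min\{\kappa_f^{1/4},\sqrt n\})$ bits per agent.

The preparation does not depend on the loads and can be reused when they change. For $R$ successive load vectors, take $s=\lceil\sqrt R\,\kappa^{1/4}\rceil$ in the proof of Theorem~\ref{thm.upper}. The total cost becomes $\tO(\min\{\sqrt R\,\kappa_f^{1/4},\sqrt n\}+R)$.

\section{Conclusion}\label{sec.conclusion}

This paper studied the average bit budget of deterministic schemes on bounded-degree networks with known topology and locally known constraints. Theorem~\ref{thm.upper} gave a scheme that replaces $\sqrt\kappa$ by $\kappa^{1/4}+\sqrt\nu$. Theorem~\ref{thm.two} gave a quadratic two-party lower bound, and Theorem~\ref{thm.lower} transferred it to networks. The bounds agree up to polylogarithmic factors under the conditions of Corollary~\ref{cor.law}.

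Several questions remain. It is not shown here whether the lower bound extends to randomized schemes, or to the total traffic on a single instance. The correct dependence on $\nu$ when $\nu>\min\{\sqrt\kappa,n\}$ is also left open, as are inequality constraints and directed graphs.

\appendix
\section{Proof of Theorem~\ref{thm.two}}

It suffices to prove the theorem, with $2\varepsilon_0$ in place of $\varepsilon_0$, for inputs of norm at most $3$ and messages that are Borel functions of the input. Indeed, the parties can first round their matrices to a fine grid. An output with residual at most $1$ has norm at most $2/\delta$, so the rounding changes its residual arbitrarily little.

Put $S=G+H$, so that $\|S\|\le6$. Fix $\eta=10^{-6}$, then a small absolute constant $\theta>0$, and let $N$ be large. Every subspace called $K$, $K_A$, $K_B$, $Z$ or $\Lambda$ below has dimension at most $\theta N$. This is verified when the phases are defined.

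We use Gaussian concentration in the following form. A $1$-Lipschitz function of a Gaussian vector with covariance at most $I/N$ deviates from its mean by $t$, in a given direction, with probability at most $\exp(-Nt^2/2)$.

\medskip\noindent\emph{Positions.}
Give the skew-symmetric matrices the Gaussian law whose entries above the diagonal are independent and have variance $1/N$. This law is invariant under orthogonal changes of basis. It is the law of $(X-X^\top)/\sqrt{2N}$ for a standard Gaussian matrix $X$. Since $\mathbb E\|X\|\le2\sqrt N$, the norm is at most $3$ with probability at least $1/2$.

A \emph{position} of Alice consists of a subspace $K_A$ and a Borel set of inputs of norm at most $3$. These inputs agree on $K_A$ and are consistent with the bits sent so far. Each of them is determined by its compression $G'$ to $K_A^\perp$. The \emph{mass} of the position is the Gaussian measure of the set of these compressions. It is at most $1$. Positions of Bob, with subspace $K_B$ and compression $H'$, are defined in the same way.

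To \emph{pin} a subspace $Z\subseteq K_A^\perp$ means to keep only the inputs with a prescribed restriction to $Z$, and to replace $K_A$ by $K_A+Z$. The restriction $G'|_Z$ and the new compression are independent under the Gaussian law. By Fubini's theorem, the old mass is the Gaussian average of the new mass over the prescribed values. In particular, any subspace can be pinned without decreasing the mass. For a unit vector $z\perp K_A$, the Gaussian law of $G'z$ has covariance $N^{-1}P_{(K_A+\R z)^\perp}$.

Call a position \emph{spread} if no pinning of dimension at most $7$ multiplies its mass by more than $\exp(\theta N)$. To \emph{restore} a position, perform pinnings that violate this condition until it is spread.

Call a position \emph{regular} if no one-dimensional pinning multiplies its mass by more than $\exp(2\theta N)$. Suppose that a position arises from a spread one by discarding inputs and pinning at most $6$ dimensions, and that its mass has decreased by a factor at most $\exp(\theta N)$. Then it is regular. This is because one further pinning gives a subset of a pinning of dimension at most $7$ of the spread position.

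\medskip\noindent\textbf{Claim 1.}
\emph{Let Alice's position be regular, $Z\subseteq K_A^\perp$, and $\Lambda\supseteq K_A+Z$. Then $Z$ can be pinned, keeping at least half of the mass, so that $\|P_{\Lambda^\perp}Gz\|\ge\|z\|/2$ for all $z\in Z$. The same holds for Bob.}

\begin{proof}[Proof of Claim 1]
Take a $1/20$-net of the unit sphere of $Z$ with at most $41^{\theta N}$ points. For a point $z$ of the net, the vector $P_{\Lambda^\perp}Gz=P_{\Lambda^\perp}G'z$ has covariance $N^{-1}P_{\Lambda^\perp}$ under the Gaussian law. If $\theta\le0.1$, its norm is below $0.65$ with probability at most $\exp(-cN)$, where $c$ does not depend on $\theta$.

By regularity, the inputs for which this happens at some point of the net carry a fraction at most $41^{\theta N}\exp(2\theta N-cN)\le1/2$ of the mass. Every other input has the required property, since $0.65-3/20=1/2$. The property depends only on $G|_Z$. By averaging, some value with this property keeps at least half of the mass.
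\end{proof}

\noindent\textbf{Claim 2.}
\emph{Let both positions be regular, with $K_A\subseteq K_B$. Let $z$ be a unit vector orthogonal to $K_B+HK_B$, and let $\Lambda\supseteq K_A$. Then both parties can pin $\R z$, each keeping at least half of its mass, so that}
\[
\|P_{K_A^\perp}Sz\|\le2\eta,\qquad\|P_{\Lambda^\perp}Sz\|\ge\eta/2.
\]

\begin{proof}[Proof of Claim 2]
By skew-symmetry, $Hz\perp K_B$. Hence $P_{K_A^\perp}Sz=G'z+H'z$. Let $Y_A$ be the set of values of $G'z$ that keep at least half of Alice's mass. By averaging and regularity, its Gaussian measure is at least $\frac12\exp(-2\theta N)\ge\exp(-3\theta N)$. By concentration, the mean distance from a Gaussian value of $G'z$ to $Y_A$ is at most $\sqrt{6\theta}$. Consequently, for $g_A\sim\mathcal N(0,I/N)$ on all of $\R^N$,
\[
\mathbb E\operatorname{dist}(g_A,Y_A)\le\sqrt{6\theta}+\sqrt{\theta+1/N}\le5\sqrt\theta.
\]
The same holds for Bob's set $Y_B$ and a vector $g_B$ with the same law.

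Couple $g_A$ and $g_B$ as jointly Gaussian vectors with coordinatewise correlation $\eta^2/2-1$. Then $g_A+g_B\sim\mathcal N(0,\eta^2I/N)$. With probability tending to one,
\[
\|g_A+g_B\|\le3\eta/2,\qquad\|P_{\Lambda^\perp}(g_A+g_B)\|\ge3\eta/4.
\]
With probability at least $1/2$, the two distances sum to at most $20\sqrt\theta$. Choose an outcome with both properties, and choose points of $Y_A$ and $Y_B$ within total distance $21\sqrt\theta$ of it. These values prove the claim if $21\sqrt\theta\le\eta/4$.
\end{proof}

\noindent\emph{Witnesses.}
Let $K\subseteq K_A\cap K_B$, so that $S$ is fixed on $K$. A \emph{witness} for $K$ is a pair $w\in K$, $v\in K^\perp$ such that
\[
\ip{w+v}{e}=1,\qquad w+v\perp(\delta I+S)K.
\]
It certifies that
\begin{equation}\label{certificate}
\|(\delta I+S)x-e\|\ge1/\|w+v\|\qquad\text{for all }x\in K.
\end{equation}
Put $q=P_{K^\perp}Sw$ and $E=\max\{\|q\|,\|v\|\}$. Orthogonality to $(\delta I+S)w$ gives the identity
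\begin{equation}\label{flux}
\ip qv=-\delta\|w\|^2.
\end{equation}

\noindent\textbf{Claim 3.}
\emph{Let $Z\subseteq K^\perp$, and suppose that $K^+=K+Z$ contains $e$ and is pinned for both parties. Let $\Lambda\supseteq K^++SK$, and suppose that $\|P_{\Lambda^\perp}Sz\|\ge\alpha\|z\|$ on $Z$, with $\alpha>0$. Define the linear functional}
\[
\lambda(z)=\delta\ip vz-\ip qz+\ip v{Sz},\qquad z\in Z.
\]
\emph{Then there is a vector $h\perp\Lambda$, with $\|h\|\le\|\lambda\|/\alpha\le8E/\alpha$, such that}
\[
w^+=w+P_Zv,\qquad v^+=v-P_Zv+h
\]
\emph{is a witness for $K^+$. Moreover, $q^+=P_{(K^+)^\perp}(q+SP_Zv)$.}

\begin{proof}[Proof of Claim 3]
For $z\in Z$, we have $\ip{w+v}{(\delta I+S)z}=\lambda(z)$. By the assumed lower bound, the equations $\ip h{Sz}=-\lambda(z)$, $z\in Z$, have a solution $h\in\Lambda^\perp$ of norm at most $\|\lambda\|/\alpha$. Adding $h$ to $w+v$ gives orthogonality to $(\delta I+S)Z$. It preserves the earlier conditions because $h\perp K^++SK$. The bound on $\|\lambda\|$ and the formula for $q^+$ follow from the definitions.
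\end{proof}

\noindent\emph{Ordinary moves.}
Suppose that $K=K_A\subseteq K_B$ and that Alice's position is regular. An \emph{ordinary move} on $Z\subseteq K^\perp$, with Alice responding, proceeds as follows. First Bob enlarges $K_B$ to $K_B+Z$ without losing mass. Then Alice pins $Z$ by Claim~1, with
\[
\Lambda=K_B+HK_B+GK,
\]
where $K_B$ is the enlarged space. Since $HZ\subseteq\Lambda$, Claim~3 applies with $\alpha=1/2$, and $K$ is replaced by $K^+$. This gives $E^+\le17E$. The roles of the parties may be exchanged.

For $Z=\operatorname{span}\{q,v\}$, with Alice responding, we obtain more precisely
\begin{equation}\label{ordinary}
\|q^+\|\le6\|v\|,\qquad\|v^+\|\le16E,\qquad v^+\perp K_B+HK_B.
\end{equation}

\noindent\emph{Cancelling moves.}
Suppose that a move as in \eqref{ordinary} has just been made and that both positions are regular. If $\|v\|^2\le\delta\|w\|^2$, a \emph{cancelling move} does nothing. Otherwise both parties pin $Z=\R v$ by Claim~2, with $\Lambda=K+Z+SK$. Then Claim~3 applies with $\alpha=\eta/2$.

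By \eqref{flux} and skew-symmetry,
\[
\lambda(v)=\delta(\|v\|^2+\|w\|^2)=\delta\|w^+\|^2.
\]
Also $\delta\|w^+\|^2\le2\|v\|^2$. Hence $\|\lambda\|\le\sqrt{2\delta}\,\|w^+\|$. In both cases,
\begin{equation}\label{cancel}
\|q^+\|\le\|q\|+2\eta\|v\|,\qquad\|v^+\|\le3\eta^{-1}\sqrt\delta\,\|w^+\|.
\end{equation}
Every move of either kind also satisfies
\begin{equation}\label{crude}
E^+\le16\eta^{-1}E,\qquad\|w\|^2\le\|w^+\|^2\le\|w\|^2+E^2.
\end{equation}

\noindent\emph{Phases.}
Start with $K=K_A=K_B=\{0\}$, all inputs of norm at most $3$, and the witness $w=0$, $v=e$. Both masses are at least $1/2$, so both positions are spread. The first move will put $e$ into $K$.

Each phase starts with two spread positions and $K=K_A\subseteq K_B$. It consists of the following steps.
\begin{enumerate}
\item Run the protocol for $\lfloor\theta N\rfloor$ further bits, or until it ends. Choose each bit so that the speaker keeps at least half of its mass.
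\item Do the following twice: an ordinary move on $\operatorname{span}\{q,v\}$ with Alice responding, and then a cancelling move.
\item Make an ordinary move on $K_B\ominus K$ with Alice responding. Now $K=K_A=K_B$.
\item Restore Alice's position. Make an ordinary move on $K_A\ominus K$ with Bob responding.
\item Restore Bob's position.
\end{enumerate}

Before Alice responds in step 3, she has pinned at most $6$ dimensions in this phase. The same is true of Bob before he responds in step 4. The losses of mass of the two parties in a phase multiply to at most $2^{\theta N+8}\le\exp(\theta N)$. Thus each position is regular whenever this is required. Alice pins nothing after her restoration, so the next phase starts with the required properties.

We now check the dimensions. The product of the masses starts at $1/4$ or more and never exceeds $1$. Each pinning in a restoration multiplies it by more than $\exp(\theta N)$. Hence the first $k$ phases contain at most $k+1$ such pinnings. Allowing one further vector for the last phase,
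\[
\dim(K_A+K_B)\le7(k+1)+6k+1\le21k.
\]
Every $\Lambda$ therefore has dimension at most $63k$. We run
\[
R=\bigl\lceil B/\lfloor\theta N\rfloor\bigr\rceil+1\le\frac{2B}{\theta N}+2
\]
phases. With $c_1=\theta^2/200$ and $N$ large, $63R\le\theta N$, as required.

The protocol has ended before the last phase begins. In that phase, replace Alice's restoration by the following action. Fix any input $G$ of her position, let $x$ be her output, and set $K_A=K+\R x$. Then let Bob respond as usual, and stop. Any input $H$ of his position gives a pair $(G,H)$ that produces the output $x$, and $x\in K$. So \eqref{certificate} applies to the output.

\medskip\noindent\emph{Growth of the witness.}
Let $w,E$ refer to the start of a phase and $w_\ast,E_\ast$ to its end. Put $\omega=\sqrt\delta\,\|w_\ast\|$. By \eqref{ordinary} and \eqref{cancel}, the first pair of moves in step 2 gives
\[
\|q\|\le(6+32\eta)E,\qquad\|v\|\le3\omega/\eta.
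\]
The second pair therefore gives
\[
\|q\|\le18\omega/\eta+32\eta(38E+3\omega/\eta),\qquad\|v\|\le3\omega/\eta.
\]
Both norms are then at most $1216\eta E+114\omega/\eta$. Steps 3 and 4 multiply this bound by at most $17^2$. Since $17^2\cdot1216\,\eta<1/2$, and by \eqref{crude}, there are absolute constants $c_4,c_5\ge1$ such that
\[
E_\ast^2\le\tfrac12E^2+c_4\delta\|w_\ast\|^2,\qquad\|w_\ast\|^2\le\|w\|^2+c_5E^2.
\]
Consequently, the quantity $\Psi=\|w\|^2+2c_5E^2$ satisfies
\[
\Psi_\ast\le\Psi+2c_4c_5\delta(\|w\|^2+c_5E^2)\le(1+2c_4c_5\delta)\Psi.
\]
Initially $\Psi=2c_5$, and always $\|w+v\|^2\le\Psi$. After $R$ phases, \eqref{certificate} gives
\[
\|(\delta I+S)x-e\|\ge(2c_5)^{-1/2}\exp(-c_4c_5\delta R).
\]
Since $R\le2B/(\theta N)+2$ and $\delta\le1$, the theorem follows. \qed

\end{document}
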